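\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gm}{G_{\mathrm{min}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{Well-posedness of FineMorphs: existence, uniqueness and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The existence theorem of Lohr and Younes for affine-diffeomorphic regression is strengthened. Existence is extended to a class of kernels that need not be translation invariant. For kernels invariant under rigid motions, the minimizer is shown to be almost surely unique up to such motions, and stable, once each affine module feeding a flow in $\R^d$ receives $d$ random coordinates. This holds for every training set and all regularization weights, and the number $d$ cannot be lowered. For subset training, the asserted existence of a minimizer is shown to fail on an open set of training data. An arbitrarily small penalty on the controls restores all of the conclusions.
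\end{abstract}

\maketitle

\section{Introduction}

We present a well-posedness theory for FineMorphs, the regression model of \citet{LY} in which affine maps alternate with flows of vector fields from reproducing kernel Hilbert spaces (RKHSs). The main theorem of that paper\footnote{We refer throughout to the arXiv version of May 2023.} says that the training objective attains its minimum when the kernels are translation invariant. It leaves open whether the data determine the predictor.

Recall that a minimization problem is well posed if it has exactly one solution and if approximate solutions of nearby problems converge to it. The FineMorphs objective is not convex. For radial kernels it is also unchanged by a rigid motion of any hidden space, so uniqueness can only hold up to these motions. They do not affect the predictor.

Several authors have studied such questions for flow-based models. Diffeomorphic learning was formulated by \citet{Y20} and recently developed by \citet{CM}. For kernel flows, \citet{Ow} proves that minimizers exist, that they are parametrized by their initial momenta, and that they need not be unique. For mean-field neural ODEs, uniqueness is proved by \citet{BCFH} under strong regularization, and by \citet{DD} for an open dense set of initial data under an entropic penalty. For deep linear networks with weight decay, \citet{KP} prove that the optimal product is unique for almost every target.

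There is a classical route to generic uniqueness \citep{CS,Cox}, which we also follow at first. The optimal value is differentiable almost everywhere, its gradient gives the initial momentum, and the momentum gives the trajectory. A trainable affine module breaks this chain. The gradient only reveals $M^TP$, where $M$ is the learned matrix and $P$ the momentum, and the ridge penalty can make $M$ singular. Our main step is a second-order argument showing that, almost surely, $P$ has no component outside the range of $M$.

We make three improvements to the theorem of \citet{LY}. First, we replace translation invariance by a one-sided condition at infinity (Theorem 1). Second, and principally, we strengthen existence to almost sure uniqueness and stability (Theorem 2), with a sharp count of the random coordinates needed (Theorem 3). For the baseline ADA model of width $d$, for example, $d$ random dummy dimensions make the problem well posed for every training set, while $d-1$ may not. Third, we show that the existence statement for subset training is false, even for generic data (Theorem 4). Theorems 1 and 2 cover a corrected version.

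\section*{Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\mathbf 1\in\R^N$ for the vector of ones and $\Pi=\mathrm I_N-\mathbf 1\mathbf 1^T/N$. The operator $\pi_j$ deletes the last $j$ coordinates of a vector. A Hilbert space $V$ of vector fields is \emph{admissible} if it embeds continuously in $C_0^1(\R^d,\R^d)$. Its kernel $K$ is then bounded and Lipschitz. For $\vect z\in(\R^d)^N$, $K(\vect z)$ is the block matrix $(K(z_k,z_l))_{k,l}$, and $\vect z+c=(z_k+c)_k$. Standard facts on flows of admissible fields can be found in \citet{Y10}.

\section{Model}\label{sec:model}

The model alternates affine modules A$_0,\dots,$A$_m$ with diffeomorphic modules D$_1,\dots,$D$_m$. Module D$_q$ acts on $\R^{d_q}$ and consists of $\nu_q$ consecutive flows of unit duration, each with its own admissible space. We view it as one flow on $[0,\nu_q]$ whose space $V_q$ and kernel $K_q$ are piecewise constant in time, and we let $\mathcal H_q$ be the Hilbert space of fields with $\|v\|_{\mathcal H_q}^2=\int_0^{\nu_q}\|v(t)\|_{V_q}^2dt<\infty$. Hypotheses on $V_q$ refer to each of its pieces. The sequences ADA and AD$^{\mathrm x}$A thus have $m=1$.

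The training pairs are $(x_k,y_k)\in\R^{d_X}\times\R^{d_Y}$, $k=1,\dots,N$. Dummy coordinates $\omega_k^q\in\R^{s_q}$ may be appended to the input of A$_q$, where $s_q\ge0$ and $s_m=0$. The forward states are $\xi_k^0=x_k$ and
\begin{equation}\label{eq:forward}
\begin{gathered}
\hat\xi_k^q=(\xi_k^q,\omega_k^q),\qquad \zeta_k^{q+1}=M_q\hat\xi_k^q+b_q,\\
z_k^q(0)=\zeta_k^q,\qquad \partial_tz_k^q=v_q(t)(z_k^q),\qquad \xi_k^q=z_k^q(\nu_q).
\end{gathered}
\end{equation}
The fitted values are $\zeta_k^{m+1}\in\R^{d_Y}$. The same recursion applied to an arbitrary input defines the predictor.

The \emph{original model} of \citet{LY} is the case $s_q=0$ for $q\ge1$. There $\omega^0$ is zero in the analysis and a small Gaussian array in the experiments. We omit their dummy output coordinates, because the corresponding rows of $M_m$ vanish at a minimizer and the corresponding biases have no effect.

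\section{Objective Function}\label{sec:objective}

Let $\T=(\vect x,\vect\omega,\vect y)$ collect the data, and let $\theta$ collect the controls and the affine maps. For $\lambda,\sigma>0$ we minimize
\[
G(\theta;\T)=\sum_{q=1}^mE_q+\lambda\sum_{q=0}^m\|M_q\|^2+\frac1{\sigma^2}\sum_{k=1}^N\Gamma_k(\zeta_k^{m+1}-y_k),
\]
and we write $\Gm(\T)$ for the infimum. The squared loss is $\Gamma_k=\|\cdot\|^2$.

In the \emph{unconstrained case} the control of D$_q$ is $v_q\in\mathcal H_q$, and $E_q=\|v_q\|^2_{\mathcal H_q}$. In the \emph{subset case} we fix $N_S\le N$ and $\varepsilon\ge0$. The control is then $\vect a^q\in L^2([0,\nu_q],(\R^{d_q})^{N_S})$, and
\[
v_q(t)=\sum_{l=1}^{N_S}K_q(\cdot,z_l^q(t))a_l^q(t),\qquad E_q=\|v_q\|_{\mathcal H_q}^2+\varepsilon\|\vect a^q\|_{L^2}^2 .
\]
Let $B_q(\vect z)$ consist of the first $N_S$ block columns of $K_q(\vect z)$, and let $C_q(\vect z)$ be the first $N_S$ block rows of $B_q(\vect z)$ plus $\varepsilon\mathrm I$. Then
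\begin{equation}\label{eq:reduced}
\partial_t\vect z^q=B_q(\vect z^q)\vect a^q,\qquad E_q=\int_0^{\nu_q}(\vect a^q)^TC_q(\vect z^q)\vect a^q\,dt .
\end{equation}
Subset training in \citet{LY} is the case $\varepsilon=0$. The term $\varepsilon\mathrm I$ is the usual nugget of kernel methods; see \citet{Ow} for its use with flows.

\section{Existence}\label{sec:existence}

We use the following hypotheses. The last two are those of \citet{LY}.
\begin{enumerate}[label=(H\arabic*),start=0,wide]
\item For each $q$ and each sequence $c^{(n)}\in\R^{d_q}$, there are a subsequence and a vector $c\in\R^{d_q}$ such that, at all times and for all $\vect z,\vect p\in(\R^{d_q})^N$,
\[
\limsup_{n\to\infty}\ \vect p^TK_q(\vect z+c^{(n)})\vect p\le\vect p^TK_q(\vect z+c)\vect p .
\]
\item Translations act isometrically on each $V_q$.
\item Each $\Gamma_k$ is continuous, nonnegative, and tends to infinity at infinity.
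\end{enumerate}

\head{Theorem 1.} \emph{Assume (H2). For every $\T$, the objective has a minimizer in the unconstrained case under (H0), and in the subset case with $\varepsilon>0$ under (H1).}
\medskip

The proof is in Appendix \ref{app:existence}. Hypothesis (H0) compares the problem with its limits at infinity, in the spirit of \citet{Li}. It follows from (H1). It also holds for kernels that are periodic under a common lattice of full rank, for kernels with $K(x,x)\to0$ at infinity, and for sums of the two. Indeed, one takes for $c$ a cluster point of $c^{(n)}$ if there is one, and a cluster point modulo the lattice otherwise.

Some hypothesis of this kind is needed. Let $\gamma$ be a Gaussian on $\R$, let $w:\R\to[1,2]$ be strictly increasing, and give $V=\gamma*L^2(\R)$ the norm $\|\gamma*u\|_V^2=\int u^2/w$. Consider ADA with all dimensions one, squared loss, $\vect x=\vect y=(0,1)$, $\lambda=1$ and $\sigma^2<1/4$. Shifting the hidden line to the right strictly lowers the cost of any nonzero field, so a minimizer has $v_1=0$. It has $M_0\ne0$, because constant predictors cost more than the identity. Now multiply $M_0$ by $1-\delta$ and restore both endpoints by a field of norm $O(\delta)$. This gains order $\delta$ and costs $O(\delta^2)$. Hence there is no minimizer.

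\section{Dummy Dimensions and Uniqueness}\label{sec:unique}

We now add two hypotheses.
\begin{enumerate}[label=(H\arabic*),start=3,wide]
\item For every rigid motion $g(x)=Rx+c$, with $R\in O(d_q)$, the map $f\mapsto Rf\circ g^{-1}$ is an isometry of $V_q$.
\item Each $\Gamma_k$ is $C^2$ and strictly convex.
\end{enumerate}
Every admissible radial kernel satisfies (H3), including the Gaussian kernel and the Mat\'ern kernel used by \citet{LY}. No extra smoothness of the fields is assumed. A rigid motion $g$ of $\R^{d_q}$ acts on $\theta$ as follows: apply $g$ after A$_{q-1}$, transport $v_q$ as in (H3) (replacing $a_l^q$ by $Ra_l^q$), and apply $g^{-1}$ before A$_q$. Neither $G$ nor the predictor changes.

Declare some coordinates of the predictors and some dummy coordinates to be \emph{free}. Each free coordinate gives $N$ entries of $\T$, one per sample. The whole array $\vect y$ may be declared free as well. All other entries of $\T$ are fixed arbitrarily. Let $n_q$ be the number of free coordinates entering A$_q$ directly, so that $n_0\le d_X+s_0$ and $n_q\le s_q$ for $q\geq1$.

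\head{Theorem 2.} \emph{Assume (H2)--(H4), and consider the unconstrained case or the subset case with $\varepsilon>0$. For Lebesgue almost every value of the free entries, the following holds. Suppose that each $q=0,\dots,m-1$ satisfies one of these conditions:}
\begin{enumerate}[label=(\alph*)]
\item $n_q\ge d_{q+1}$;
\item \emph{$q=m-1$, the loss is squared, $\vect y$ is free, and $d_m\le d_Y$;}
\item \emph{$q\ge1$, $s_q=0$, and $M_q$ is onto for at least one minimizer.}
\end{enumerate}
\emph{Then the minimizer $\theta$ is unique up to rigid motions of $\R^{d_1},\dots,\R^{d_m}$, so the optimal predictor is unique. Moreover, if}
\begin{equation}\label{eq:approx}
\T^{(n)}\to\T\qquad\text{and}\qquad G(\theta^{(n)};\T^{(n)})-\Gm(\T^{(n)})\to0,
\end{equation}
\emph{then $\theta^{(n)}\to\theta$ in norm after suitable rigid motions, and the predictors converge uniformly on compact sets.}
\medskip

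The proof is in Appendices \ref{app:PMP} and \ref{app:unique}. In \eqref{eq:approx} all entries of the data may vary, free or not. For the original ADA and AD$^{\mathrm x}$A models of width $d$, the problem is therefore almost surely well posed in each of the following situations:
\begin{enumerate}[label=(\roman*)]
\item the training set is arbitrary, $s_0\ge d$, and $\vect\omega$ has a density;
\item $d\le d_X+s_0$, and $(\vect x,\vect\omega)$ has a density;
\item the inputs are arbitrary, the loss is squared, $d\le d_Y$, and $\vect y$ has a density.
\end{enumerate}
In (i) the predictors may be discrete, repeated or symmetric. The baseline width of \citet{LY} is $d=d_X+s_0$, the limiting case of (ii). For deeper original models with $d_1\le n_0$, condition (c) gives a certificate: a minimizer whose inner matrices are onto is the only one. Finally, the choice $s_q=d_{q+1}$ with random dummy coordinates gives almost sure well-posedness for every depth, all widths and every training set.

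The count in (a) is the best possible, as we prove in Appendix \ref{app:nonunique}.

\head{Theorem 3.} \emph{For every $d\ge2$ there are a training set and an unconstrained ADA problem of width $d$, with squared loss, a smooth radial kernel and $s_0=d-1$, having a continuum of optimal predictors for all $\vect\omega$ in a nonempty open set. For $d=1$ and $s_0=0$ there is such a problem with at least two optimal predictors.}

\section{Subset Training}\label{sec:subset}

\citet{LY} prove existence for fields constrained to subspaces whose projections depend continuously on the configuration; this is their hypothesis (HS2). They then apply the result to subset training with $\varepsilon=0$. However, the continuity is checked only where the control points $z_1,\dots,z_{N_S}$ are distinct, and an affine module can bring these points together. The span of the kernel sections then converges to a space containing derivatives of the kernel, as is known in interpolation theory \citep{Sc} and for particle solutions of fluid equations \citep{CHJM}. At the collision itself those derivatives are not available. This does not affect the abstract theorem, but its application fails.

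\head{Theorem 4.} \emph{Consider subset training with $\varepsilon=0$ for ADA with three input coordinates, $d_1=2$, $d_Y=1$, $N=9$, $N_S=3$, squared loss and $K_1(x,y)=(1+\|x-y\|^2)^{-1}\mathrm I_2$. For all sufficiently small $\lambda=\sigma^{-2}$, there is a nonempty open set of data for which no minimizer exists.}
\medskip

The proof is in Appendix \ref{app:nonexist}. A reflection symmetry pins the optimum to the collision. A related symmetry effect for free spline knots appears in \citet{Ju}. Two of the three inputs may be regarded as dummy coordinates, so $\varepsilon>0$ cannot be dropped from Theorem 1 or from Theorem 2. The correction is mild: for fixed $\theta$ the added term vanishes with $\varepsilon$, so the corrected minimum decreases to the original infimum as $\varepsilon\downarrow0$.

\section{Discussion}

Some cases remain undecided. For the original model with all data random, we do not prove uniqueness when a module satisfies none of (a)--(c). The example in Theorem 3 does not settle this, since its nonrandom data are symmetric. We do not treat the penalty $\|M-\mathrm I\|^2$ that \citet{LY} use for inner modules in some experiments, and we do not know whether Theorem 4 has an analogue for their Mat\'ern kernel. Predictors standardized to have exactly unit sample variance have no density, so for them one should use (i) rather than (ii). Our results concern global minimizers and do not say that gradient descent finds them.

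\section{Summary}

FineMorphs minimizers exist under a condition weaker than translation invariance. With as many random input coordinates as the width of the flow that follows, the optimal predictor is almost surely unique and stable, and fewer coordinates may not suffice. Subset training can fail to have a solution on an open set of data, and any positive nugget repairs it.

\appendix
\numberwithin{equation}{section}

\section{Existence of Solutions}\label{app:existence}

\head{Existence: unconstrained case.}
Take a minimizing sequence. The matrices and fields are bounded, and by (H2) so are the fitted values. Let $c_q^{(n)}$ be the $n$th value of $\zeta_1^q$. The trajectories $\vect z^{q,(n)}-c_q^{(n)}$ are bounded in $H^1$. Indeed, their derivatives are bounded in $L^2$, and their initial values are bounded by induction on $q$, since
\begin{equation}\label{eq:diff}
\zeta_k^{q+1}-\zeta_1^{q+1}=M_q(\hat\xi_k^q-\hat\xi_1^q).
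\end{equation}
Pass to a subsequence along which these trajectories converge weakly in $H^1$ and uniformly, the matrices and fitted values converge, $\|v_q^{(n)}\|_{\mathcal H_q}\to\ell_q$, and (H0) holds for $c_q^{(n)}$ with a vector $c_q$. Define $\vect z^q$ as the limiting trajectory plus $c_q$. Equation \eqref{eq:diff} passes to the limit, so there are biases $b_q$ for which the affine relations in \eqref{eq:forward} hold.

It remains to generate $\vect z=\vect z^q$ by a field of norm at most $\ell_q$. For $\vect p\in L^2$, let $\Phi_{\vect z}\vect p\in\mathcal H_q$ be the field $t\mapsto\sum_kK_q(\cdot,z_k(t))p_k(t)$. By the reproducing property,
\[
\int\vect p^T\partial_t\vect z^{(n)}dt=\langle v_q^{(n)},\Phi_{\vect z^{(n)}}\vect p\rangle_{\mathcal H_q},\qquad
\|\Phi_{\vect z^{(n)}}\vect p\|^2_{\mathcal H_q}=\int\vect p^TK_q(\vect z^{(n)})\vect p\,dt .
\]
Since $K_q$ is bounded and Lipschitz, (H0) and Fatou's lemma give $\limsup\|\Phi_{\vect z^{(n)}}\vect p\|\le\|\Phi_{\vect z}\vect p\|$. Hence $|\int\vect p^T\partial_t\vect z\,dt|\le\ell_q\|\Phi_{\vect z}\vect p\|$ for all $\vect p$. Riesz's theorem provides $v_q$ with $\|v_q\|\le\ell_q$ and $\langle v_q,\Phi_{\vect z}\vect p\rangle=\int\vect p^T\partial_t\vect z\,dt$ for all $\vect p$. This says that $\partial_tz_k=v_q(t)(z_k)$. The parameters so obtained have cost at most $\Gm$.

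\head{Compactness, and existence in the subset case.}
Assume (H1) and (H2), in the unconstrained case or the subset case with $\varepsilon>0$. Call $\theta$ \emph{centered} if $\zeta_1^q=0$ for $q=1,\dots,m$. Translations of the hidden spaces center any $\theta$ without changing $G$. We prove:
\begin{enumerate}[label=(C),wide]
\item Every centered sequence satisfying \eqref{eq:approx} has a subsequence that converges in norm to a minimizer for $\T$.
\end{enumerate}

The function $\Gm$ is an infimum of continuous functions, so $\limsup G(\theta^{(n)};\T^{(n)})\le\Gm(\T)$. With the bounds above, we may assume that the affine maps converge, the trajectories converge uniformly, and the controls converge weakly. In the subset case the controls are bounded because $\varepsilon>0$. The state equations are linear in the controls and pass to the limit. In \eqref{eq:reduced}, replacing the trajectory by its limit changes $E_q$ by $o(1)$. So in both cases $\sum_qE_q$ is, up to $o(1)$, the square of a fixed equivalent Hilbert norm of the controls. By lower semicontinuity the limit is a minimizer and these norms converge. Weak convergence is therefore strong. This proves (C), and taking $\T^{(n)}=\T$ completes Theorem 1.

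\section{Necessary Conditions for Optimality}\label{app:PMP}

In this appendix and the next, the hypotheses of Theorem 2 are in force. The optimality conditions are those of \citet{LY}, adapted to the nugget and the dummy inputs. We include the regularity that we need.

\head{Regularity of the kernels.}
By (H3), $K(x,y)=K(x-y)$. By Bochner's theorem, $K$ is the Fourier transform of a positive matrix-valued measure $\mu$. Admissibility gives
\[
2\int(1-\cos x^T\chi)\,\tr\mu(d\chi)=\sum_i\|K(\cdot-x)e_i-K(\cdot)e_i\|_V^2=O(\|x\|^2).
\]
By Fatou's lemma $\mu$ has a finite second moment. Thus $K$ is $C^2$, with bounded derivatives up to order two.

\head{Costates.}
Fix controls $\vect a^q\in L^2$ in \eqref{eq:reduced}. With these controls frozen, $G$ is a $C^2$ function of the data and the affine maps. Likewise, the cost incurred from D$_q$ onward is a $C^2$ function of $(\zeta_k^q)_k$. By the adjoint method its gradient is $(-\rho_k^q)_k$, where
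\begin{gather}
\rho_k^{m+1}=-\sigma^{-2}\nabla\Gamma_k(\zeta_k^{m+1}-y_k),\quad p_k^q(\nu_q)=\pi_{s_q}(M_q^T\rho_k^{q+1}),\quad \rho_k^q=p_k^q(0),\label{eq:bc}\\
\partial_t\vect p=-\partial_{\vect z}\big(\vect p^TB(\vect z)\vect a-\vect a^TC(\vect z)\vect a\big),\label{eq:adjoint}
\end{gather}
and the index $q$ is omitted in the last line. The gradient of $G$ in $\vect a$ is $2C\vect a-B^T\vect p$. In the subset case, a minimizer therefore has $\vect a=\frac12S(\vect z)\vect p$ with $S=C^{-1}B^T$.

For a minimizer in the unconstrained case, define $\vect p$ by \eqref{eq:bc} and $\partial_tp_k=-dv(t)(z_k)^Tp_k$. Stationarity in $v$ gives $2v(t)=\sum_kK(\cdot-z_k)p_k$. So the minimizer has the form \eqref{eq:reduced} with $N_S=N$, $\varepsilon=0$ and $\vect a=\frac12S\vect p$, where now $S=\mathrm I$. Since $K(-x)=K(x)^T$, both $(-dv(z_k)^Tp_k)_k$ and the right side of \eqref{eq:adjoint} equal $-\frac14\partial_{\vect z}(\vect p^TK(\vect z)\vect p)$. Hence $\vect p$ is also the costate for the frozen controls $\vect a$. Freezing $\vect a$ and varying the other quantities always produces admissible competitors.

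In both cases, a minimizer satisfies
\begin{equation}\label{eq:ham}
\partial_t\vect z=\partial_{\vect p}H,\qquad\partial_t\vect p=-\partial_{\vect z}H,\qquad H=\tfrac14\vect p^TB(\vect z)S(\vect z)\vect p .
\end{equation}
The Hamiltonian is $C^2$, also at configurations with repeated points. Thus the state and costate at either end of a module determine its trajectories and its control. Let $P_q$ and $\hat\Xi_q$ be the matrices with columns $\rho_k^{q+1}$ and $\hat\xi_k^q$. Stationarity in $M_q$ reads
\begin{equation}\label{eq:M}
2\lambda M_q=P_q\hat\Xi_q^T .
\end{equation}
A rigid motion of $\R^{d_{q+1}}$ with linear part $R$ replaces $(M_q,P_q)$ by $(RM_q,RP_q)$. It leaves the states and costates of the other D modules unchanged.

\head{Semiconcavity.}
Fix a closed ball of data. For $\T$ in the ball, take a centered minimizer and freeze its affine maps and its controls $\vect a^q$. This gives a $C^2$ function of the data that lies above $\Gm$ and touches it at $\T$. The frozen parameters are bounded uniformly in $\T$; in the unconstrained case, the bound on $\vect a=\vect p/2$ comes from Gronwall's lemma applied to $\partial_tp_k=-dv^Tp_k$. By Gronwall's lemma again, these functions have uniformly bounded Hessians on the ball. Their infimum there is $\Gm$. So $\Gm$ is locally semiconcave, that is, locally the sum of a concave function and a quadratic form.

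From now on we regard $\Gm$ as a function of the free entries only. Let $W$ be the $n_q\times N$ matrix of free inputs of A$_q$, and let $L$ consist of the corresponding columns of $M_q$. At a point of differentiability, $\Gm$ has the same gradient as any smooth function touching it from above. So every minimizer there satisfies
\begin{equation}\label{eq:envelope}
\nabla_W\Gm=-L^TP_q,\qquad 2\lambda L=P_qW^T .
\end{equation}

\section{Uniqueness and Stability}\label{app:unique}

\head{A flatness property.}
Let $U$ be a locally semiconcave function on a Euclidean space, and let a matrix $W$ be a block of its variables. We claim that at almost every point, $U$ is differentiable and, for all vectors $w$ and $c$,
\begin{equation}\label{eq:flat}
w^T\nabla_WU=0,\quad(\nabla_WU)c=0\quad\Longrightarrow\quad U(W+\alpha wc^T)=U(W)+o(\alpha^2),
\end{equation}
the other variables being fixed.

We use Alexandrov's theorem \citep[Theorem 14.25]{Vi}. For almost every point $u$ there is a symmetric operator $Q$ such that
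\[
U(u+h)=U(u)+\langle\nabla U(u),h\rangle+\tfrac12\langle Qh,h\rangle+o(\|h\|^2),
\]
and $\nabla U(u+h)=\nabla U(u)+Qh+o(\|h\|)$ wherever the left side exists. Partition the points of differentiability into the finitely many measurable sets $\mathcal E_r=\{\rank\nabla_WU=r\}$. Almost every $u$ is a density point of the set $\mathcal E_r$ containing it. Fix $u$ with both properties, and let $h$ equal $wc^T$ in the block $W$ and zero elsewhere.

By density, there are $\alpha_n\downarrow0$ and $h_n\to h$ with $u+\alpha_nh_n\in\mathcal E_r$. Hence the $W$ block of $Qh$ is tangent at $\nabla_WU$ to the manifold of matrices of rank $r$. Such tangent vectors have the form $A(\nabla_WU)+(\nabla_WU)A'$. Multiplying by $w^T$ on the left and $c$ on the right gives $\langle Qh,h\rangle=0$. Also $\langle\nabla U,h\rangle=0$, which proves \eqref{eq:flat}.

We now fix data at which $\Gm$ is differentiable and satisfies \eqref{eq:flat} for the block of free inputs of each affine module. If $\vect y$ is free, write $Y$ for the matrix with columns $y_k$. We then also require \eqref{eq:flat} for $U=\sigma^2\Gm-\|Y\Pi\|^2$ and the block $Y$. Only a null set has been excluded.

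\head{Recovering the momentum under (a).}
Take any minimizer and write $P=P_q$. We show that
\begin{equation}\label{eq:range}
\ran P=\ran L .
\end{equation}
By \eqref{eq:envelope}, $\ran L\subset\ran P$, which settles the case where $L$ is onto. Otherwise $\rank L<d_{q+1}\le n_q$, so there is a unit vector $w$ with $Lw=0$. Let $c\in\ker L^TP$ and put $e=Pc$. Replace $W$ by $W+\alpha wc^T$ and $L$ by $L+\delta ew^T$, freezing the controls and all other parameters. The matrix of outputs of A$_q$ changes by
\[
\delta e\,(w^TW+\alpha c^T),
\]
and the ridge penalty changes by $\lambda\delta^2\|e\|^2$. The subsequent cost is $C^2$ with gradient $-P$. Moreover $e^TPW^Tw=2\lambda e^TLw=0$ and $e^TPc=\|e\|^2$. Hence there is $C_0>0$ such that
\[
\Gm(W+\alpha wc^T)\le\Gm(W)-\alpha\delta\|e\|^2+C_0\delta^2\qquad(|\alpha|,|\delta|\le1).
\]
The choice $\delta=\alpha\|e\|^2/(2C_0)$ gives a decrease of $\alpha^2\|e\|^4/(4C_0)$. But $w$ and $c$ satisfy the premise of \eqref{eq:flat}, by \eqref{eq:envelope}. Therefore $e=0$. We have shown that $\ker L^TP=\ker P$, so $\rank P\le\rank L$, and \eqref{eq:range} follows.

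Let primes denote a second minimizer. By \eqref{eq:envelope}, $L^TP=L'^TP'$. Multiplying by $W^T$ gives $L^TL=L'^TL'$, so $L'=RL$ with $R$ orthogonal. Then $L^T(P-R^TP')=0$. By \eqref{eq:range} for both minimizers, the columns of $P-R^TP'$ lie in $\ran L$. Thus
\begin{equation}\label{eq:PR}
P_q'=RP_q .
\end{equation}

\head{Recovering the last state under (b).}
For a minimizer, let $\Xi$ have columns $\xi_k^m$, and put
\[
\Sigma=\Pi\Xi^T\Xi\Pi,\qquad T=\Sigma(\Sigma+\lambda\sigma^2\mathrm I)^{-1}.
\]
The matrix $T$ is positive semidefinite, has rank at most $d_m$, and determines $\Sigma$. For any responses $\tilde Y$, ridge regression gives
\[
\min_{M,b}\ \lambda\sigma^2\|M\|^2+\|M\Xi+b\mathbf 1^T-\tilde Y\|^2=\|\tilde Y\Pi\|^2-\tr(\tilde YT\tilde Y^T).
\]
Reoptimizing only A$_m$, we obtain
\begin{equation}\label{eq:dual}
U(\tilde Y)\le U(Y)+\tr(YTY^T)-\tr(\tilde YT\tilde Y^T).
\end{equation}
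In particular $\nabla_YU=-2YT$.

Suppose that $YTc=0$ but $Tc\ne0$ for some $c$. Then $\rank YT<\rank T\le d_Y$, so there is a unit vector $w$ with $w^TYT=0$. By \eqref{eq:dual}, $U(Y+\alpha wc^T)\le U(Y)-\alpha^2c^TTc$, which contradicts \eqref{eq:flat}. Hence $\ker T=\ker YT$.

Two minimizers have $YT=YT'$. So $T$ and $T'$ have the same kernel and, being symmetric, the same range. Since $Y$ is injective on this range, $T=T'$. Thus $\Sigma=\Sigma'$, and the configurations $\Xi$ and $\Xi'$ differ by a rigid motion.

\head{Uniqueness.}
We show by induction on $q$ that any two minimizers $\theta,\theta'$ can be aligned by rigid motions so that A$_0,\dots,$A$_{q-1}$ agree, and so do the states, costates and controls of D$_1,\dots,$D$_q$. There is nothing to prove for $q=0$. Assume the claim for some $q<m$. Then $\hat\Xi_q=\hat\Xi_q'$.

Under (a), equation \eqref{eq:PR} holds. It also holds under (c). Indeed, the final costates of D$_q$ agree, so $M_q^TP_q=M_q'^TP_q'$. By \eqref{eq:M}, $M_q^TM_q=M_q'^TM_q'$, and so $M_q'=RM_q$ with $R$ orthogonal. As this applies to any pair of minimizers, $M_q$ is onto for all of them, and we may cancel $M_q^T$.

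In either case, \eqref{eq:PR} and \eqref{eq:M} give $M_q'=RM_q$. A rigid motion of $\R^{d_{q+1}}$ then makes $M_q$, $b_q$ and $P_q$ agree. The two solutions of \eqref{eq:ham} in D$_{q+1}$ have the same initial values, so they coincide.

Under (b), a rigid motion of $\R^{d_m}$ makes $\Xi=\Xi'$. Ridge regression has a unique solution, so the modules A$_m$ agree. By \eqref{eq:bc}, so do the final costates of D$_m$. Solving \eqref{eq:ham} backward shows that the modules D$_m$ agree, including their inputs and $P_{m-1}$. Then $M_{m-1}$ agrees by \eqref{eq:M}, and $b_{m-1}$ by \eqref{eq:forward}. This completes the induction.

Finally, once the $\xi_k^m$ are given, $G$ is strictly convex in $(M_m,b_m)$ by (H4) and $\lambda>0$. So the last modules agree too.

\head{Stability.}
Assume \eqref{eq:approx} and center $\theta^{(n)}$. By (C), every subsequence has a further subsequence converging in norm to a rigid image of $\theta$. Rigid motions act continuously, so the distance from $\theta$ to the orbit of $\theta^{(n)}$ tends to zero. Convergence of the parameters implies convergence of the fields in $\mathcal H_q$, and hence uniform convergence of the flows. The predictors therefore converge uniformly on compact sets. This proves Theorem 2.

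\section{Nonuniqueness with Fewer Dummy Dimensions}\label{app:nonunique}

\head{Width one.}
Take the Gaussian kernel, $\vect x=(-1,0,1)$ and $\vect y=(0,1,0)$. Every predictor $f$ is monotone. If $f$ is optimal, so is $x\mapsto f(-x)$, and so a unique optimal predictor would be constant. Constants have squared error at least $2/3$. Any flow with $\xi_2^1\ne(\xi_1^1+\xi_3^1)/2$, followed by least squares, has smaller error. Hence constants are not optimal when $\sigma$ is small.

\head{Width $d\ge2$: the linear problem.}
Here and in Appendix \ref{app:nonexist} we set $\lambda=\sigma^{-2}=\tau^2$ and write
\begin{equation}\label{eq:F}
G=\|v\|_{\mathcal H_1}^2+\tau^2F,\qquad F=\|M_0\|^2+\|M_1\|^2+\sum_k\|\zeta_k^2-y_k\|^2 .
\end{equation}
Let $N=d_X=d_Y=2d+1$, and let the matrices of predictors and responses both equal $2\Pi$. Choose a $(d-1)\times N$ dummy array $W_0$ with distinct columns, whose rows are orthonormal and orthogonal to $\mathbf 1$. By translation we may take $b_0=0$.

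We first minimize $F$ with $v=0$ and $W=W_0$. Let $Z$ be the matrix of hidden states, and write $Z^TZ=\sum_{i=1}^d\mu_iu_iu_i^T$ with $\mu_i\ge0$ and orthonormal $u_i\perp\mathbf 1$. Put $w_i=\|W_0u_i\|^2\in[0,1]$ and $\beta_i=1/4-w_i/20$. The Gram matrix of the inputs is $4\Pi+W_0^TW_0$. Hence the least value of $F$ for a given $Z$ is
\[
4(N-1-d)+\sum_{i=1}^d\Big(\beta_i\mu_i+\frac4{1+\mu_i}\Big).
\]
The $i$th term is minimal at $\mu_i=2/\sqrt{\beta_i}-1>0$, where it equals $\psi(w_i)=4\sqrt{\beta_i}-\beta_i$. The function $\psi$ is concave and strictly decreasing, and $\sum_iw_i\le d-1$. Therefore
\[
\sum_i\psi(w_i)\ge d\psi(0)-(\psi(0)-\psi(1))\sum_iw_i\ge\psi(0)+(d-1)\psi(1).
\]
This bound is attained, so every minimizer has $\sum_iw_i=d-1$. Thus $Z$ has rank $d$, and its row space contains that of $W_0$. In particular its columns are distinct. Also $M_1=2Z^T(ZZ^T+\mathrm I)^{-1}$ is injective. The minimizers form a compact set, so there is $\delta>0$ such that the columns of every optimal $Z$ are at least $3\delta$ apart.

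\head{A hidden symmetry.}
Take $K_1(x,y)=\kappa(x-y)\mathrm I_d$, where $\kappa$ is the convolution square of a smooth radial bump, with $\kappa(0)=1$ and support in the ball of radius $\delta$. As $\tau\to0$ and $W\to W_0$, minimizers of $G$ have $\|v\|=O(\tau)$, and their affine parts approach the compact set above. So for a small fixed $\tau$ and all $W$ near $W_0$, a minimizer has these properties: the columns of its state matrix $Z(t)$ stay more than $2\delta$ apart, $Z(1)\Pi$ has rank $d$, and $M_1$ is injective.

Along any path whose points stay more than $\delta$ apart, the kernel matrix is the identity. The least cost of such a path is therefore $\int\|\partial_tZ\|^2dt$. Let $\mathcal E\subset\R^N$ be the orthogonal complement of $\mathbf 1$ and the rows of $W$, so that $\dim\mathcal E\ge d+1$. Let $O$ be a rotation of $\mathcal E$ close to the identity, extended by the identity on $\mathcal E^\perp$. Then $O\Pi=\Pi O$, $WO=W$ and $\mathbf 1^TO=\mathbf 1^T$.

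Replace $Z(t)$ by $Z(t)O$, multiply the predictor block of $M_0$ by $O$ on the right, and multiply $M_1$ and $b_1$ by $O^T$ on the left. The matrix $\hat Y$ of fitted values becomes $O^T\hat YO$, and no term of $G$ changes. Each $O$ thus gives a minimizer.

Suppose that $O^T\hat YO$ did not depend on $O$. Then the row space of $\hat Y\Pi$, a $d$-dimensional subspace of $\mathbf 1^\perp$, would be invariant under $SO(\mathcal E)$. It is not contained in $\mathcal E^\perp\cap\mathbf 1^\perp$, whose dimension is at most $d-1$. It would therefore contain a nonzero vector $Ou-u\in\mathcal E$, and hence all of $\mathcal E$. This contradicts $\dim\mathcal E>d$. So the continuous map $O\mapsto O^T\hat YO$ is not constant on a connected neighborhood of the identity, which proves Theorem 3.

\section{Nonexistence in Subset Training}\label{app:nonexist}

Let $\mathcal K$ be the scalar RKHS of $\kappa(z)=(1+\|z\|^2)^{-1}$ on $\R^2$, so that $V_1=\mathcal K^2$. We identify continuous functionals on $\mathcal K$ with their representers. Since $\kappa(z)=\int_0^\infty e^{-s}e^{-s\|z\|^2}ds$, its spectral density is positive and has moments of all orders. Thus $\mathcal K$ embeds in every $C_0^j$, and the evaluation $\delta_z\in\mathcal K$ is smooth in $z$. The derivative functionals $\partial^\alpha$ at the origin are linearly independent, and those of even order are orthogonal to those of odd order. For a unit vector $n$, put
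\[
D_0=\operatorname{dist}(\tfrac12\partial_n^2,\R\delta_0)^2>0,\qquad D_1=\|\partial_n\|^2>0 .
\]
By rotation invariance these numbers do not depend on $n$, and $\partial_n\perp\partial_{n^\perp}$. Superscripts $(1)$ and $(2)$ denote components in $\R^2$.

\head{The data.}
The six functions
\[
1,\quad\alpha,\quad\frac1{1+\alpha^2},\quad\frac\alpha{(1+\alpha^2)^2},\quad\frac{3\alpha^2-1}{(1+\alpha^2)^3},\quad\frac1{(1+\alpha^2)^2}
\]
are linearly independent, by their parities and pole orders. Up to nonzero factors, the last four are the values of $\delta_0,\partial_1,\partial_1^2,\partial_2^2$ on $\kappa(\cdot-(\alpha,0))$. We can therefore choose real $\alpha_k,r_k$, $k=4,\dots,9$, such that
\begin{equation}\label{eq:g}
\begin{gathered}
\sum r_k=0,\qquad\sum r_k\alpha_k=1,\\
g(z):=\sum r_k\kappa(z-(\alpha_k,0))=(z^{(2)})^2+O(\|z\|^3).
\end{gathered}
\end{equation}
The terms odd in $z^{(2)}$ vanish by symmetry. The reference data are $x_1=0$, $x_2=e_2$, $x_3=e_3$ with zero responses, and $x_k=\alpha_ke_1$, $y_k=\alpha_k+r_k$ for $k\ge4$. We consider all data $(\vect x',\vect y')$ that differ from these by $\tau^3\Delta$, with $\|\Delta\|\le\tau$.

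After a rigid motion, $\zeta_1^1=0$ and $M_1=(\mu,0)$ with $\mu\ge0$. We describe A$_0$ by the matrix $M$ with columns $M_0e_1,\zeta_2^1,\zeta_3^1$. This is a smooth linear change of variables for small $\tau$, and $M=M_0$ for the reference data. Let $F_0(M,\mu,b_1)$ be the value of $F$ in \eqref{eq:F} for $v=0$ and the reference data. If $M^{(1)},M^{(2)}$ are the rows of $M$ and $\beta=\mu M^{(1)}$, then
\[
F_0=\|M^{(2)}\|^2+(\|M^{(1)}\|-\mu)^2+2\|\beta\|+\sum_k(\beta x_k+b_1-y_k)^2 .
\]
The sum of the last two terms is strongly convex in $(\beta,b_1)$, because the $x_k$ affinely span $\R^3$. By \eqref{eq:g}, it is stationary at $(e_1^T,0)$. So $F_0$ has the unique minimizer $M=e_1e_1^T$, $\mu=1$, $b_1=0$, with some value $F_*$. This minimum is nondegenerate, since $(M^{(2)},\|M^{(1)}\|-\mu,\beta,b_1)$ are local coordinates there. We put $v=\tau^2u$ and minimize
\[
J=\tau^{-4}(G-\tau^2F_*)=\|u\|^2_{\mathcal H_1}+\tau^{-2}(F-F_*).
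\]

\head{Coordinates across the collision.}
Let $\Theta=(\vartheta,h,\vect c)$, where $\vartheta\in\R^6$, $h(w)=h_1w+h_2w^2$ and $\vect c=(c_0,c_1,c_2)\in L^2([0,1],(\R^2)^3)$. Set
\[
M=\begin{pmatrix}1+\tau\vartheta_1&h(\tau\vartheta_3)&h(\tau\vartheta_4)\\ \tau\vartheta_2&\tau\vartheta_3&\tau\vartheta_4\end{pmatrix},\qquad\mu=1+\tau\vartheta_5,\qquad b_1=\tau\vartheta_6 .
\]
We represent the control points as $z_l(t)=\gamma_t(w_l(t))$, where $\gamma_t(w)=(h^t(w),w)$ and $h^t$ is a polynomial of degree at most two. Initially $h^0=h$ and $(w_1,w_2,w_3)=(0,\tau\vartheta_3,\tau\vartheta_4)$. For $j=0,1,2$, let $\Lambda_j\in\mathcal K$ be the divided difference of $w\mapsto\delta_{\gamma_t(w)}$ at $w_1,\dots,w_{j+1}$. Let $\mathcal I$ denote quadratic interpolation at $w_1,w_2,w_3$. We solve
\begin{equation}\label{eq:chart}
\begin{gathered}
v=\tau^2\sum_j\Lambda_jc_j,\qquad\partial_tw_l=v^{(2)}(\gamma_t(w_l)),\\
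\partial_th^t=\mathcal I\big[v^{(1)}\circ\gamma_t-(h^t)'\,v^{(2)}\circ\gamma_t\big],
\end{gathered}
\end{equation}
together with $\partial_tz_k=v(z_k)$ for $k\ge4$. The chain rule gives $\partial_tz_l=v(z_l)$ for $l\le3$ as well.

Divided differences of smooth functions are smooth in the nodes, including coincident ones. So \eqref{eq:chart} is a smooth finite-dimensional system, linear in $\vect c$. For bounded $\Theta$ and small $|\tau|$, its solution exists on $[0,1]$ and depends smoothly on $(\tau,\Delta,\Theta)$. This defines $J(\Theta)$. If the initial nodes are distinct, the control points remain distinct, and hence so do the nodes. The $\Lambda_j$ then span the same space as the $\delta_{z_l}$, and $\Theta$ describes an admissible choice of parameters. Such $\Theta$ are dense. By continuity, for $\tau>0$,
\begin{equation}\label{eq:above}
J(\Theta)\ge J_{\inf}\quad\text{for every }\Theta\text{ at which $J$ is defined},
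\end{equation}
where $J_{\inf}$ is the infimum for subset training.

The smooth function $F-F_*$ is $O(\tau^2)$, so $J$ extends smoothly to $\tau=0$. There it equals
\[
Q_h(\vartheta)+\int_0^1\big(\|u\|_{V_1}^2-2\langle g,u^{(1)}\rangle\big)dt,\qquad u=\sum_j\Lambda_jc_j,
\]
where $Q_h$ is the positive definite quadratic form induced by half the Hessian of $F_0$. At $\tau=0$ we have $\Lambda_0=\delta_0$, $\Lambda_1=\partial_n$ and $\Lambda_2=\frac12\partial_n^2+h_2\partial_1$, with $n=(h_1,1)$. By \eqref{eq:g}, these functionals take the values $0,0,1$ on $g$. The projection of $g$ onto their span therefore has squared norm $1/D(h)$, where
\[
D(h)=\operatorname{dist}\big(\Lambda_2,\operatorname{span}(\Lambda_0,\Lambda_1)\big)^2=D_0(1+h_1^2)^2+\frac{D_1h_2^2}{1+h_1^2}.
\]
Completing the square, with coefficients $\vect c(h)$ smooth in $h$ and constant in time,
\[
J|_{\tau=0}=Q_h(\vartheta)+\int_0^1\Big\|\sum_j\Lambda_j\big(c_j-c_j(h)\big)\Big\|_{V_1}^2dt-\frac1{D(h)} .
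\]
This has the unique minimizer $\Theta_*=(0,0,\vect c(0))$, with value $-1/D_0$ and a coercive Hessian. By continuity of the Hessian, there is an open ball $\mathcal B$ centered at $\Theta_*$ on which $J$ is strictly convex for all small $\tau$ and $\|\Delta\|\le\tau$.

The reflection $R=\operatorname{diag}(1,-1)$ of the hidden plane changes the signs of $\vartheta_2,\vartheta_3,\vartheta_4,h_1$ and replaces $c_j$ by $(-1)^jRc_j$. This linear isometry preserves $J$ for all data. It fixes $\Theta_*$ and hence preserves $\mathcal B$. By strict convexity, a minimizer of $J$ on $\mathcal B$ is fixed by it, and so has $\vartheta_3=\vartheta_4=0$. In view of \eqref{eq:above}, we conclude:
\begin{enumerate}[label=(N),wide]
\item For small $\tau$, no minimizer of the subset problem is described by a point of $\mathcal B$ with distinct nodes.
\end{enumerate}

\head{Three nearby points.}
Consider a sequence of triples $(z_1,z_2,z_3)$ tending to the origin, and let $\mathcal P$ be the projection onto the span of the $\delta_{z_l}$. We claim that $\limsup\|\mathcal Pg\|^2\le1/D_0$. We also claim that if $\|\mathcal Pg\|^2\to1/D_0$, then along a subsequence the three points are distinct and lie on curves that converge in $C^2([-1,1])$ to $s\mapsto\pm se_2$.

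We may pass to subsequences throughout. If at most two of the points are distinct, the spans converge to a subspace of $\operatorname{span}(\delta_0,\partial_1,\partial_2)$, and $\mathcal Pg\to0$. Otherwise relabel so that $z_1,z_2$ are farthest apart, and write
\[
z_2=z_1+\ell n,\qquad z_3=z_1+s_*n+\chi s_*(s_*-\ell)n^\perp,\qquad\|n\|=1,\quad0<s_*<\ell .
\]
The span is generated by $\delta_{z_1}=\delta_0+o(1)$, by $(\delta_{z_2}-\delta_{z_1})/\ell=\partial_n+o(1)$, and by
\[
\frac{\delta_{z_3}-(1-s_*/\ell)\delta_{z_1}-(s_*/\ell)\delta_{z_2}}{s_*(s_*-\ell)}=\tfrac12\partial_n^2+\chi\partial_{n^\perp}+o(1+|\chi|).
\]
Assume that $n\to\bar n$ and $\chi\to\bar\chi\in[-\infty,\infty]$. After the last generator is divided by $1+|\chi|$, the three generators have linearly independent limits. Hence
\[
\|\mathcal Pg\|^2\to\frac{(\bar n^{(2)})^4}{D_0+D_1\bar\chi^2}\le\frac1{D_0}.
\]
Equality requires $\bar n=\pm e_2$ and $\bar\chi=0$. The parabolas $s\mapsto z_1+sn+\chi s(s-\ell)n^\perp$ are then the required curves.

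\head{Conclusion.}
Suppose that minimizers exist for a sequence $\tau\to0$ and some $\|\Delta\|\le\tau$. By \eqref{eq:above} at $\Theta_*$, they satisfy $\limsup J\le-1/D_0$. In particular $G=O(\tau^2)$, so the affine parameters are bounded and $v\to0$. It follows that $F=F_0+O(\|v\|+\tau^4)$, and so
\[
J\ge\|u\|^2-O(\|u\|)+\tau^{-2}(F_0-F_*)-o(1).
\]
Thus $u$ is bounded, and $(M,\mu,b_1)$ is within $O(\tau)$ of the minimizer of $F_0$. The control points tend to the origin uniformly in time. For $k\ge4$,
\[
\xi_k^1=\zeta_k^1+\tau^2\int_0^1u(t)(\alpha_k,0)\,dt+O(\tau^3),
\]
and the first three residuals are $O(\tau)$. Hence $F=F_0-2\tau^2\int_0^1\langle g,u^{(1)}\rangle dt+O(\tau^3)$.

Let $\mathcal P_t$ be the projection associated with the control points at time $t$. Both components of $u(t)$ lie in its range, so
\[
J=\frac{F_0-F_*}{\tau^2}+\int_0^1\|u-(\mathcal P_tg,0)\|_{V_1}^2dt-\int_0^1\|\mathcal P_tg\|^2dt+o(1).
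\]
The first claim above gives $\limsup\sup_t\|\mathcal P_tg\|^2\le1/D_0$. Therefore the first two terms tend to zero, and $\|\mathcal P_{t_\tau}g\|^2\to1/D_0$ for some times $t_\tau$.

By the second claim, along a subsequence the control points at time $t_\tau$ are distinct and lie on curves converging in $C^2$ to a vertical segment. The flow from time $t_\tau$ to time $t$ tends to the identity in $C^2$, uniformly in $t$. So at every time the three points are distinct and lie on the graph, over the second coordinate, of a function that tends to zero in $C^2([-\frac12,\frac12])$, uniformly in $t$. By Newton's interpolation formula, its quadratic interpolant $h^t$ at the three nodes tends to zero uniformly in $t$.

The minimizers are therefore described by points $\Theta$ with distinct nodes and $h\to0$. Since $F_0-F_*=o(\tau^2)$, we have $\vartheta\to0$. The $\Lambda_j$ converge uniformly in $t$ to $\delta_0,\partial_2,\frac12\partial_2^2$, and $u-(\mathcal P_tg,0)\to0$, so $\vect c\to\vect c(0)$ in $L^2$. Hence $\Theta\in\mathcal B$ eventually, contradicting (N).

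Thus, for all small $\tau$, there is no minimizer for any data within distance $\tau^4$ of the reference data. This proves Theorem 4.

\end{document}
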